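# Exact Solutions and Hardness Results for Ramp Metering in the Cell Transmission Model with Capacity Drop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of the Total Time Spent (TTS) by ramp metering in the Cell Transmission Model with capacity drop, finite onramp storage and no mainline control. The freeway has $n$ cells and starts empty, the horizon is $T$, and free-flowing traffic advances one cell per step. First, suppose that the last cell has a step drop, that its capacity lies below all upstream discharge flows, and that metering rates have no upper bounds. We give an explicit controller that maximizes the cumulative bottleneck flow at all times, for every demand. Without offramps, it minimizes TTS. Second, we allow offramps, rate bounds and any number of step drops. Then $(nT)^{O(m)}$ linear programs match, to any accuracy, the best regular policy with at most $m$ congestion episodes at bottlenecks. Regular means that jam density is respected and that no bottleneck discharges a queue directly after being blocked from downstream. Under the Exponential Time Hypothesis, matching this policy exactly needs an exponent linear in $m$, even for one cell. Third, without a bound on $m$, the optimal TTS is NP-hard to approximate within a factor $T^{1-\epsilon}$. This holds on a fixed freeway of four cells with a single, arbitrarily small drop.

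## 1 Introduction

Ramp metering holds cars back on the onramps in order to improve conditions on the mainline. In the Cell Transmission Model (CTM) [1] with monotonic, concave demand and supply functions, optimal metering is well understood, because convex relaxations are exact under suitable conditions [2, 3, 4]. Schmitt, Ramesh and Lygeros [5] showed that the monotonic CTM is order preserving in the cumulative flows. They deduced that a distributed, non-predictive *best-effort* controller is optimal whenever the constant bounds on its metering rates are inactive.

The same authors argue that the real case for coordination is the *capacity drop*, the reduction of bottleneck flow once a queue has formed. It lies outside their theory. They leave open whether the non-monotonic problem can be solved efficiently, whether tight performance bounds exist, and how controllers should be designed for it.

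The closest approaches that we know of are the following. Muralidharan and Horowitz [6] solve a sequence of linear programs (LPs), using variable speed limits in addition to metering and restricting the mode switches heuristically. Schmitt and Lygeros [4] modify the monotonic program heuristically. Cao, Nilsson and Coogan [7] formulate a mixed-integer program for a hysteretic model and analyze a two-cell freeway. In the field, queues are coordinated by heuristic rules such as HERO [8]. The difficulty without mainline control is that a relaxation may protect a bottleneck by stopping cars on the mainline, which no ramp meter can do.

This work addresses the questions of [5] as follows.

* **An explicit solution.** Suppose that the last cell has a capacity below all upstream discharge flows, and that metering rates have no upper bounds. Then releasing first the cars that an overflow would force out first maximizes the cumulative bottleneck flow. Without offramps, it minimizes TTS (Theorem 1). For $p$ equal ramps, forecasts beyond the free-flow travel time can be replaced by $1+\frac12+\dots+\frac1p$ times as much storage, and this factor is sharp for deterministic controllers (Corollary 1).
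* **An algorithm.** With offramps, rate bounds and several drops, $(nT)^{O(m)}$ LPs match, to any accuracy, all regular policies (Definition 3) with at most $m$ congestion episodes (Theorem 2). A queue counts only at bottlenecks, however many other cells it covers.
* **Lower bounds.** Under the Exponential Time Hypothesis, the exponent for exact solutions cannot be reduced to $o(m)$ (Theorem 3). The unrestricted problem is NP-hard to approximate within $T^{1-\epsilon}$, already with two bottlenecks of which only one has a drop (Theorem 4).

The positive results rest on one observation. If a bottleneck is uncongested, the traffic reaching it has not been held up since the previous bottleneck. Its density is therefore an affine function of the controls at the times when it must be constrained.

Several tools are borrowed. Cumulative counts in moving time go back to Newell [9], and the monotonicity argument to [5, 4]. Switching times are enumerated in [6], and coupled upper and lower trajectories are standard for mixed monotone systems [10]. Earliest-due-date scheduling is classical [11]. The harmonic factor and the argument behind it come from online packet switching [12, 13].

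All results use the original discretization of [1], in which the cell length equals the free-flow distance per step, and an initially empty freeway. The positive results concern step drops. Theorem 4 also covers gradual drops such as the linearly decreasing demand discussed in [14].

Section 2 states the model. Section 3 presents the controller, Section 4 the algorithm and Section 5 the lower bounds. Section 6 concludes. We write $x^+=\max\{x,0\}$. In statements about computation, all data are rational and demands are listed for every time step.

## 2 Problem formulation

We use the asymmetric CTM of [2, 5] with constant split ratios $\beta_k<1$. Let $\pi_k=\prod_{i<k}(1-\beta_i)$ for $k\le n$, and $\pi_{n+1}=0$. Time is measured in sampling intervals. Cars in cell $k$, entering it, or on its onramp are counted in units of $\pi_k$. The split ratios then disappear from the dynamics:

$$
\begin{aligned}
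\rho_k(t+1)&=\rho_k(t)+\phi_{k-1}(t)+r_k(t)-\phi_k(t),\\
q_k(t+1)&=q_k(t)+w_k(t)-r_k(t),\\
\phi_k(t)&=\min\{d_k(\rho_k(t)),\,s_{k+1}(\rho_{k+1}(t))\}.
\end{aligned}\tag{1}
$$

Here $\rho_k$ is the density, $q_k$ the onramp queue, $r_k$ the metering rate and $w_k\ge0$ the external demand. At the boundaries, $\phi_0=w_0$ and $s_{n+1}=\infty$. We set $\rho(0)=q(0)=0$, and all quantities vanish at negative times.

**Assumption 1.** The demand and supply functions are

$$
d_k(y)=\begin{cases}y,&y\le C_k,\\ D_k,&y>C_k,\end{cases}\qquad s_k(y)=\omega_k(\bar\rho_k-y)^+,
$$

where $0<D_k\le C_k$ and $0<\omega_k<1$. For $k\ge2$, we have $s_k(C_k)\ge\max\{C_{k-1},C_k\}$.

Thus $C_k$ is the capacity and $D_k$ the discharge flow, and cell $k$ has a drop if $D_k<C_k$. The last condition places capacity restrictions at the exits of cells, as for a cell that ends in a lane drop.

A *policy* is a sequence of metering rates with $0\le r_k\le\bar r_k$ and $0\le q_k\le\bar q_k$. Unmetered ramps have $\bar q_k=0$. We assume $w_k\le\bar r_k$, so any policy can be continued beyond the horizon by $r=w$. As in [5], ramp inflows are not limited by the supply. The objective is

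$$
\mathrm{TTS}=\sum_{t=0}^{T}\sum_{k=1}^n\pi_k\big(\rho_k(t)+q_k(t)\big),
$$

and its infimum over all policies is $\mathrm{TTS}^*$.

It is convenient to move with the free-flowing traffic. For an integer *slot* $\tau$, let $x_k[\tau]=x_k(\tau+k)$ for $x\in\{\rho,q,\phi\}$. Let $x_k[\tau]=x_k(\tau+k-1)$ for $x\in\{r,w\}$ and $k\ge1$, and let $w_0[\tau]=w_0(\tau)$. The symbols $\Phi_k[\tau]$, $R_k[\tau]$ and $W_k[\tau]$ denote sums over all slots up to and including $\tau$. Then (1) gives

$$
\begin{aligned}
\rho_k[\tau]&=\rho_k[\tau-1]-\phi_k[\tau-1]+\phi_{k-1}[\tau]+r_k[\tau]\\
&=\Phi_{k-1}[\tau]+R_k[\tau]-\Phi_k[\tau-1],\\
\phi_k[\tau]&=\min\{d_k(\rho_k[\tau]),\,s_{k+1}(\rho_{k+1}[\tau-1])\}.
\end{aligned}\tag{2}
$$

Since $q_k=W_k-R_k$, we obtain

$$
\mathrm{TTS}=J(\Phi):=\text{const}-\sum_{k=1}^n(\pi_k-\pi_{k+1})\sum_{t=0}^T\Phi_k[t-k-1],\tag{3}
$$

where the constant does not depend on the policy. The function $J$ is nonincreasing in every argument.

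**Definition 1.** In a given slot, cell $k$ is *congested* if $\rho_k>C_k$ and *blocked* if $\phi_k<d_k(\rho_k)$. It is *discharging* if it is congested and not blocked.

*Bottlenecks* are defined from downstream to upstream. Cell $n$ is a bottleneck. A cell $k<n$ is a bottleneck unless $D_k=C_k>C_b$, where $b$ is the nearest bottleneck downstream of $k$.

In particular, every cell with a drop is a bottleneck.

**Lemma 1.** *The following hold in every slot $\tau$, for any nonnegative metering rates.*

1. *If cell $k$ is blocked, then $\rho_{k+1}[\tau]>s_{k+1}(C_{k+1})\ge C_{k+1}$.*
2. *Let $0\le a<b\le n$, with $D_k>C_b$ for $a<k<b$. If cell $b$ is uncongested, then $\phi_k[\tau]=\rho_k[\tau]$ for $a<k<b$, and cell $a$ (if $a\ge1$) is not blocked.*

*Proof.* For the first claim, let $y=\rho_{k+1}[\tau-1]$. Blocking gives $s_{k+1}(y)<C_k\le s_{k+1}(C_{k+1})$, so $y>C_{k+1}$. The function $y+s_{k+1}(y)$ is strictly increasing, and therefore

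$$
\rho_{k+1}[\tau]\ge y-C_{k+1}+s_{k+1}(y)>s_{k+1}(C_{k+1}).
$$

For the second claim, we proceed upstream from $k=b-1$ with the hypothesis $\rho_{k+1}[\tau]\le C_b$. Since $C_b\le C_{k+1}$, the first claim shows that cell $k$ is not blocked. If $k>a$, then

$$
d_k(\rho_k[\tau])=\phi_k[\tau]\le\rho_{k+1}[\tau]\le C_b<D_k.
$$

Hence cell $k$ is uncongested and $\rho_k[\tau]=\phi_k[\tau]\le C_b$, which continues the induction. ∎

## 3 A coordinated controller

In this section the last cell is *dominant*, meaning that $D_k>C_n$ for all $k<n$. We treat the mainline entrance as ramp $0$, with $\bar q_0=0$ and $R_0=W_0$. Define the total release and the *virtual load* by

$$
A[\tau]=\sum_{k=0}^nR_k[\tau],\qquad z[\tau]=A[\tau]-\Phi_n[\tau-1].
$$

**Lemma 2.** *A dominant last cell is congested exactly when $z[\tau]>C_n$, and $\phi_n[\tau]=d_n(z[\tau])$.*

*Proof.* By (2), $z=\rho_n+\sum_{k<n}(\rho_k-\phi_k)\ge\rho_n$ in every slot. If $\rho_n\le C_n$, the sum vanishes by Lemma 1. Otherwise both $z$ and $\rho_n$ exceed $C_n$. ∎

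The bottleneck thus obeys a scalar recursion, however far its queue spills back. It remains to decide how much to release, and from which ramps.

Label the cars of ramp $k$ by real numbers $x>0$. Car $x$ *arrives* in the first slot with $W_k\ge x$ and is *released* in the first slot with $R_k\ge x$. It is *due* in the first slot with $W_k-\bar q_k\ge x$, or at $\infty$ if there is none. The storage constraints say precisely that no car is released before it arrives or is kept beyond its due slot.

**Definition 2.** In each slot, the *earliest-overflow* (EO) controller first releases all waiting cars that are due. If then $z<C_n$, it releases further waiting cars in order of their due slots, until $z=C_n$ or none is left. Ties are broken by ramp index and then by label.

Due slots are nondecreasing in the label, so each ramp is served in order of arrival. For $n=1$, EO is the best-effort controller of [5] with $\bar r_1=\infty$.

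**Theorem 1.** *Let Assumption 1 hold, let the last cell be dominant, and let $\bar r_k=\infty$ for all $k$. For any demand, compare EO with any other policy, whose variables carry a tilde. In every slot,*

1. *if $z[\tau]>C_n$, then $\tilde z[\tau]\ge z[\tau]$;*
2. *$\Phi_n[\tau]\ge\tilde\Phi_n[\tau]$.*

*Thus EO congests the last cell only when every policy does. If there are no offramps, EO minimizes TTS for every horizon.*

*Proof.* If the first claim holds in a slot $\sigma$, then

$$
z[\sigma]\ge C_n\quad\Longrightarrow\quad\phi_n[\sigma]\ge\tilde\phi_n[\sigma].\tag{4}
$$

Indeed, either $\phi_n[\sigma]=C_n$, or both flows equal $D_n$.

We prove the first claim by induction on $\tau$. Suppose that $z[\tau]>C_n$, and call a car *urgent* if it is due by slot $\tau$. Let $\sigma<\tau$ be the last slot in which $z<C_n$ or EO releases a car that is not urgent. Such a slot exists because the freeway starts empty.

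In either case $z[\sigma]\le C_n$, so $\Phi_n[\sigma]=A[\sigma]$. Moreover, no urgent car is left waiting after slot $\sigma$. In slots $\sigma+1,\dots,\tau$, EO releases only urgent cars; for slot $\tau$ this follows from $z[\tau]>C_n$. These cars arrived after $\sigma$ and are due by $\tau$, so the other policy must also release them in slots $\sigma+1,\dots,\tau$. Using $\tilde\Phi_n[\sigma]\le\tilde A[\sigma]$ and (4), we obtain

$$
\tilde z[\tau]\ge\tilde A[\tau]-\tilde A[\sigma]-\sum_{\sigma<u<\tau}\tilde\phi_n[u]\ \ge\ A[\tau]-A[\sigma]-\sum_{\sigma<u<\tau}\phi_n[u]=z[\tau].
$$

For the second claim, let $\sigma\le\tau$ be the last slot with $z[\sigma]<C_n$. No car is left waiting in that slot, so $\Phi_n[\sigma]=\sum_kW_k[\sigma]\ge\tilde\Phi_n[\sigma]$. Now apply (4) to the slots after $\sigma$.

Without offramps, only $\Phi_n$ appears in (3), which proves the last statement. ∎

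EO respects the constraint $r\ge0$, which had to be relaxed in Corollary 1 of [5]. If its rates also respect given finite bounds $\bar r_k$, the conclusions hold for the problem with those bounds.

Forecasts enter only through the order of the due slots, and their value can be determined exactly. A controller has *lookahead* $h$ if its releases in slot $\tau$ depend only on demands up to slot $\tau+h$. Lookahead $0$ corresponds to a preview of at most the free-flow travel time. Let $H_p=\sum_{j=1}^p1/j$.

**Corollary 1.** *In the setting of Theorem 1, let $p$ ramps have the same normalized storage $\bar q>0$, and let the others be unmetered.*

1. *A controller with lookahead $0$ and storages $H_p\bar q$ reproduces, for every demand, the flow $\phi_n$ that EO achieves with storages $\bar q$.*
2. *Let $D_n<C_n$ and $\gamma<H_p$. For every deterministic controller with finite lookahead and storages $\gamma\bar q$, some demand makes the last cell permanently congested, although EO with storages $\bar q$ never congests it.*

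The proof is in Appendix A.

## 4 Optimization over congestion episodes

We return to the general problem, with offramps, rate bounds and several bottlenecks. Let $\mathcal I=\{(k,\tau):1\le k\le n,\ 1\le\tau+k\le T\}$.

**Definition 3.** An *episode* is a maximal run of consecutive slots, within $\mathcal I$, in which a given bottleneck is congested. A policy is *regular* if, within $\mathcal I$,

1. $\rho_k\le\bar\rho_k$ for $k\ge2$, and
2. no bottleneck is blocked in one slot and discharging in the next.

Let $\mathrm{TTS}_m$ be the infimum of TTS over regular policies with at most $m$ episodes in total.

The first condition is implicit in the model of [5]. The second holds automatically if there is only one bottleneck, since cell $n$ is never blocked. With several bottlenecks, it allows a queue to cover offramps and upstream bottlenecks and to absorb other queues. It excludes a covered bottleneck turning directly into the head of a queue.

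A *schedule* is a pair of sets $\mathcal S'\subseteq\mathcal S\subseteq\mathcal I$. Only bottlenecks occur in $\mathcal S$, and cell $n$ does not occur in $\mathcal S'$. The sets represent congestion and discharge, respectively. Let $K_k[\tau]=D_k$ on $\mathcal S$ and $K_k[\tau]=C_k$ elsewhere.

The unknowns are a policy, written as $R$, and two arrays $\underline\Phi$ and $\overline\Phi$. Both arrays equal $W_0$ for $k=0$, and vanish for $k\ge1$ and $\tau+k\le0$. Besides the linear constraints that define a policy, we impose on $\mathcal I$

$$
\underline\Phi_k[\tau]\le\underline\Phi_{k-1}[\tau]+R_k[\tau],\tag{5a}
$$

$$
\underline\Phi_k[\tau]\le\underline\Phi_k[\tau-1]+K_k[\tau],\tag{5b}
$$

$$
\underline\Phi_k[\tau]\le(1-\omega_{k+1})\underline\Phi_k[\tau-1]+\omega_{k+1}\big(\bar\rho_{k+1}+\underline\Phi_{k+1}[\tau-2]-R_{k+1}[\tau-1]\big)\quad(k<n),\tag{5c}
$$

$$
\overline\Phi_k[\tau]=\begin{cases}\overline\Phi_k[\tau-1]+D_k,&(k,\tau)\in\mathcal S',\\ \overline\Phi_{k-1}[\tau]+R_k[\tau],&\text{otherwise},\end{cases}\tag{5d}
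$$

$$
\overline\Phi_{k-1}[\tau]+R_k[\tau]-\underline\Phi_k[\tau-1]\le C_k\quad\text{if $k$ is a bottleneck and }(k,\tau)\notin\mathcal S,\tag{5e}
$$

$$
\underline\Phi_{k-1}[\tau]+R_k[\tau]-\overline\Phi_k[\tau-1]>C_k\quad\text{if }D_k<C_k\text{ and }(k,\tau)\in\mathcal S'.\tag{5f}
$$

Constraints (5a)–(5c) are the usual relaxation. The upper array in (5e) prevents it from avoiding a drop by stopping cars on the mainline.

**Lemma 3.** *For any schedule and any solution of (5), the true flows generated by $R$ satisfy $\underline\Phi\le\Phi\le\overline\Phi$ on $\mathcal I$. In particular, $\mathrm{TTS}\le J(\underline\Phi)$.*

*Proof.* We use induction on $\tau+k$. By (2) and the induction hypothesis, $\rho_k[\tau]$ lies between the left-hand sides of (5f) and (5e).

For the upper bound, $\phi_k\le\rho_k$ gives $\Phi_k[\tau]\le\Phi_{k-1}[\tau]+R_k[\tau]$, which settles the case $(k,\tau)\notin\mathcal S'$. On $\mathcal S'$ we have $\phi_k[\tau]\le D_k$, either because $D_k=C_k$ or because (5f) forces congestion. Hence $\Phi_k[\tau]\le\overline\Phi_k[\tau]$.

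For the lower bound, we claim that $d_k(\rho_k[\tau])\ge\min\{\rho_k[\tau],K_k[\tau]\}$. This is clear if $K_k[\tau]=D_k$. Otherwise cell $k$ has a drop and $(k,\tau)\notin\mathcal S$, so (5e) shows that it is uncongested. We also have $s_{k+1}(y)\ge\omega_{k+1}(\bar\rho_{k+1}-y)$.

Consequently, $\Phi_k[\tau]$ is at least the minimum of the right-hand sides of (5a)–(5c), evaluated at $\Phi$. These expressions are nondecreasing in the cumulative flows and involve only flows with smaller $\tau+k$. Hence $\Phi_k[\tau]\ge\underline\Phi_k[\tau]$. The cost bound follows from (3). ∎

**Lemma 4.** *For a regular policy, let $\mathcal S$ record when the bottlenecks are congested, and let $\mathcal S'$ record when those other than $n$ are discharging. Then (5) has a solution with this policy and $\underline\Phi=\Phi$.*

*Proof.* Constraints (5a)–(5c) follow from (2) and $\rho_{k+1}\le\bar\rho_{k+1}$. Define $\overline\Phi$ by (5d). We show by induction on $\tau+b$ that every bottleneck $b$ has the following properties.

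(A) If $b$ is uncongested in slot $\tau$, then $\overline\Phi_{b-1}[\tau]=\Phi_{b-1}[\tau]$.

(B) If $b<n$ is not blocked in slot $\tau$, then $\overline\Phi_b[\tau]=\Phi_b[\tau]$.

Both are trivial for $\tau+b\le0$.

For (A), let $a$ be the preceding bottleneck, or $a=0$ if there is none. If $a\ge1$, it is not blocked, by Lemma 1. Thus $\overline\Phi_a[\tau]=\Phi_a[\tau]$, by (B) or by the boundary condition. Lemma 1 also gives $\Phi_k[\tau]=\Phi_{k-1}[\tau]+R_k[\tau]$ for $a<k<b$. This is the recursion (5d), so (A) follows.

For (B), suppose first that $b$ is uncongested. Then $\phi_b=\rho_b$, and the same recursion extends to $b$. Otherwise $b$ is discharging. By regularity it was not blocked in slot $\tau-1$, so $\overline\Phi_b[\tau-1]=\Phi_b[\tau-1]$. Both quantities then increase by $D_b$.

By (A), the left-hand side of (5e) equals $\rho_k[\tau]$ wherever that constraint is imposed. By (B) and regularity, the same is true of (5f). Both constraints therefore hold. ∎

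**Theorem 2.** *Let Assumption 1 hold, let $\mathrm{TTS}_m<\infty$, and let $\varepsilon>0$. A policy with*

$$
\mathrm{TTS}\le\mathrm{TTS}_m+\varepsilon
$$

*can be computed by solving at most $2\big(n(T+1)^3\big)^m$ LPs, each with $O(nT)$ variables and constraints. If no cell other than $n$ has a drop, one may take $\varepsilon=0$.*

*Proof.* An episode of a regular policy consists of a run of discharging slots followed by a run of blocked slots, either of which may be empty. It is determined by its cell, its two ends and the length of the first run. Hence a list of at most $(n(T+1)^3)^m$ schedules contains all those needed in Lemma 4.

For each schedule, maximize a common slack in (5f), capped at $1$, subject to the other constraints. Discard the schedule unless a positive slack is feasible. For each remaining schedule, minimize $J(\underline\Phi)$ with (5f) made non-strict. The minimum is finite by (5a). Moving the minimizer slightly toward the point with positive slack gives a solution of (5) whose cost is at most $\varepsilon$ higher.

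By Lemma 4, the cheapest of these solutions has $J(\underline\Phi)\le\mathrm{TTS}_m+\varepsilon$. By Lemma 3, its policy does at least as well in the true model. If only cell $n$ can have a drop, (5f) is absent and no perturbation is needed. ∎

The returned policy need not itself be regular or have at most $m$ episodes. It is globally optimal, up to $\varepsilon$, whenever some optimal policy has those properties. The algorithm does not certify that this is the case.

## 5 Computational complexity

We first show that the dependence on $m$ is necessary. The $m$-SUM problem asks whether $m$ of the positive integers $\alpha_1,\dots,\alpha_N$ add up to a given positive integer $B$. It is NP-hard when $m$ is part of the input, since Subset Sum reduces to it [15]. Pătraşcu and Williams [16] proved that an $N^{o(m)}$ algorithm for numbers of $O(m\log N)$ bits would solve 3-SAT in subexponential time, contrary to the Exponential Time Hypothesis (ETH).

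**Theorem 3.** *Fix a rational $\delta\in(0,1)$. Consider one cell with $C_1=1$ and $D_1=D=1-\delta$, and one onramp with a finite rate bound. Computing $\mathrm{TTS}^*$ is NP-hard. Under ETH, no algorithm finds a policy with $\mathrm{TTS}\le\mathrm{TTS}_m$ in time $T^{o(m)}$ times a polynomial in the input length.*

*Proof.* Given an instance of $m$-SUM, let $M=1+\sum_i\alpha_i$, $a_i=u(M+\alpha_i)$ and $\theta=u(mM+B)$. Choose the scale $u>0$ such that

$$
g:=\sum_ia_i=\frac{\min\{\delta,D/2\}}{3N+1}.
$$

We may assume $\theta\le g$, as the answer is otherwise negative. Let $\ell_i=3(N-i+1)$ and $c_i=g+(\ell_i-1)a_i$. Then $c_i\le\delta$ and $a_i+c_i\le D/2$.

The onramp has storage $g-\theta$ and $w_1\equiv\bar r_1=D/2$, so its queue never shrinks. Block $i$ consists of slots $3i-3$, $3i-2$ and $3i-1$. Choose the mainline demand so that the total demands in these slots are $1+a_i$, $D+c_i$ and $D/2$. For $T=3N+1$, TTS equals a constant plus

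$$
V=\sum_{\tau=0}^{3N-1}\big(\rho_1[\tau]-\phi_1[\tau]+q_1[\tau]\big).
$$

Fix a policy, and let $X$ be the set of blocks whose first slot is congested. The following two cases also show, by induction, that no car stays in the cell from one block to the next.

* If $i\notin X$, the ramp holds back at least $a_i$ in the first slot, which contributes at least $\ell_ia_i$ to $V$. The other two slots are uncongested.
* If $i\in X$, the second slot is congested too, because $c_i$ exceeds the storage. The third is not, because $\delta+a_i+c_i+D/2\le1$. In the first two slots, the cars of this block contribute $(\delta+a_i)+(\delta+a_i+c_i)=\ell_ia_i+2\delta+g+a_i$.

The storage bound gives $\sum_{i\in X}a_i\ge\theta$, which forces $|X|\ge m$ by the choice of $M$. Hence

$$
V\ge\sum_i\ell_ia_i+|X|(2\delta+g)+\sum_{i\in X}a_i\ \ge\ \sum_i\ell_ia_i+m(2\delta+g)+\theta.
$$

Equality requires $|X|=m$ and $\sum_{i\in X}\alpha_i=B$. Conversely, given such a set $X$, hold back $a_i$ in the first slot of each block $i\notin X$, and nothing else. This policy attains equality, is regular and has $m$ episodes. Either computation in the statement therefore decides $m$-SUM. ∎

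With a second bottleneck, even a rough approximation is hard. We now allow the last cell any fixed demand function $d$ with

$$
d(y)=y\quad(y\le1),\qquad0\le d(y)\le1-\kappa\min\{y-1,1\}\quad(y>1),\tag{6}
$$

for some rational $\kappa\in(0,1]$. This includes every step drop and every linear decline from the critical density, however small. The first part of Lemma 1 remains valid, since its proof uses only $d\le1$.

**Theorem 4.** *Fix $d$ satisfying (6) and $\epsilon>0$. Consider freeways without offramps, with finite rate bounds, whose last cell has demand function $d$ and whose other cells satisfy Assumption 1 with no drop. It is NP-hard*

1. *to approximate $\mathrm{TTS}^*$ within a factor $T^{1-\epsilon}$, and*
2. *to decide whether some policy keeps the last cell uncongested.*

*Both statements hold for one fixed freeway with four cells, two bottlenecks and two metered ramps. If the freeway is part of the input, they hold in the strong sense.*

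*Proof.* Take positive integers $\alpha_1,\dots,\alpha_N\le B$ with sum $pB$. Deciding whether they can be split into $p$ groups of sum $B$ is NP-hard for $p=2$, and strongly NP-hard for variable $p$ [15].

*Construction.* Let

$$
n=2p,\quad\mu=\frac1{4p},\quad g=\frac{\kappa}{8p^2},\quad\lambda_j=p-j+1,\quad a_i=\frac{g\alpha_i}{B},\quad\eta=\frac{g}{2NB}.
$$

Let $L$ be the least integer with $\eta(1+\kappa)^L\ge\frac12$. All cells have supply $(10-y)^+/4$. For $j=1,\dots,p$:

* Cell $2j-1$ has capacity $2$ and carries metered ramp $j$, with rate bound $\mu$ and storage $\lambda_jg$.
* Cell $2j$ has capacity $\frac12+2j\mu$ and an unmetered ramp with rate bound $2\mu$.

In particular $C_n=1$, and the freeway depends only on $p$ and $d$.

From slot $0$ on, the mainline demand is $\frac12$ and every ramp demand is $\mu$, with one exception. The first $N(L+2)$ slots form $N$ blocks of equal length. In block $i$, every unmetered ramp has demand $\mu+a_i$ in the first slot and $\mu-a_i$ in the last.

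*A split avoids congestion.* If item $i$ belongs to group $j$, let metered ramp $j$ hold back $\lambda_ja_i\le\mu$ in the first slot of block $i$. Nothing else is held back, so every storage is used exactly.

Each cell $2l$ with $l<j$ retains $a_i$ cars and sends its capacity until the last slot of the block clears them. Each cell $2l$ with $l\ge j$ has density $C_{2l}-(p-l)a_i$ in the first slot, and at most $C_{2l}$ afterwards. All densities are at most $2$, so no cell is blocked. The last cell is never congested. The total storage is at most $1$, and hence

$$
\mathrm{TTS}^*\le(2n+1)T.\tag{7}
$$

*Without a split, some block is overloaded.* Suppose that no split exists, and fix any policy. The metered queues never shrink. Let $h_{l,i}\ge0$ be the growth of queue $l$ during block $i$. We claim that some block $i$ satisfies

$$
\sum_{l\ge j}h_{l,i}\le\lambda_ja_i-\eta\qquad\text{for all }j.\tag{8}
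$$

Otherwise, assign each item to an index $j$ that violates (8), and let $B_j$ be the sum of the $\alpha_i$ assigned to $j$. Sum the violated inequalities over the items assigned to indices at least $j$. The storage bounds then give

$$
G_j:=\sum_{l\ge j}\lambda_l(B_l-B)\le\frac{N\eta B}{g}=\frac12.
$$

Since $G_j$ is an integer, $G_j\le0$. Summation by parts yields

$$
0=\sum_j(B_j-B)=\frac{G_1}{\lambda_1}+\sum_{j\ge2}\Big(\frac1{\lambda_j}-\frac1{\lambda_{j-1}}\Big)G_j.
$$

All coefficients are positive, so all $G_j$ vanish and every $B_j$ equals $B$. This contradiction proves (8). Let $\tau_0$ be the first slot of such a block $i$.

*The overload reaches the last cell.* Apply the same ramp inflows to a copy of cells $1,\dots,n-1$ that has no supply constraints and is empty before slot $\tau_0$. Mark its variables by hats. Its odd cells pass on all cars, and its even cells retain at most $g$. Thus $\hat\rho_k\le2$.

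In the true model, blocking of cell $k-1$ implies $\rho_k[\tau]>2$, by Lemma 1. Therefore

$$
\rho_k[\tau]\ge\min\big\{2,\ \rho_k[\tau-1]-d_k(\rho_k[\tau-1])+d_{k-1}(\rho_{k-1}[\tau])+r_k[\tau]\big\},\tag{9}
$$

where the term $d_0$ stands for the mainline demand. For $k<n$, both $d_k(y)$ and $y-d_k(y)$ are nondecreasing. Induction gives $\rho_k[\tau]\ge\hat\rho_k[\tau]$ for $k<n$ and $\tau\ge\tau_0$.

Define the shortfall $\Delta[\tau]=1-\hat\phi_{n-1}[\tau]-r_n[\tau]$. We have $\hat\phi_k\ge\min\{C_k,\hat\phi_{k-1}+r_k\}$ and $\frac12+k\mu\le C_k$. Induction along the freeway gives, for all $\tau\ge\tau_0$,

$$
\Delta[\tau]\le\sum_{k=1}^n(\mu-r_k[\tau])^+\le\Big(p+\sum_j\lambda_j\Big)g\le\frac\kappa4.\tag{10}
$$

Next let $E_0=0$ and $E_j=(E_{j-1}+h_{j,i}-a_i)^+$. For $j<p$ and $\tau\le\tau_0+L$, the unused capacity $\sum_{\sigma=\tau_0}^\tau(C_{2j}-\hat\phi_{2j}[\sigma])$ is at most $E_j$. Indeed, it grows only in slots in which cell $2j$ retains no car. In such a slot, cumulative outflow equals cumulative inflow, so by induction on $j$ the unused capacity is at most $E_{j-1}+h_{j,i}-a_i$. Together with (8), this gives, for $\tau_0\le\tau\le\tau_0+L$,

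$$
\sum_{\sigma=\tau_0}^\tau\Delta[\sigma]\le E_{p-1}+h_{p,i}-a_i=\max_j\Big(\sum_{l\ge j}h_{l,i}-\lambda_ja_i\Big)\le-\eta.\tag{11}
$$

*The congestion is permanent.* Let $x=\rho_n-1$. By (6) and (9), $x[\tau_0]\ge\min\{1,-\Delta[\tau_0]\}$. For $\tau>\tau_0$ with $x[\tau-1]>0$, they also give

$$
x[\tau]\ge\min\big\{1,\ x[\tau-1]+\kappa\min\{x[\tau-1],1\}-\Delta[\tau]\big\}.\tag{12}
$$

If $x<\frac12$ held in all slots $\tau_0,\dots,\tau_0+L$, then (11), (12) and induction would yield

$$
x[\tau]\ge-\sum_{\sigma=\tau_0}^{\tau}\Delta[\sigma]+\kappa\sum_{\sigma=\tau_0}^{\tau-1}x[\sigma]\ge\eta(1+\kappa)^{\tau-\tau_0}.
$$

This contradicts the choice of $L$. Hence $x$ reaches $\frac12$, and by (10) and (12) it never falls below $\frac12$ again.

From time $T_0=N(L+2)+n$ on, one unit of traffic therefore arrives per step and at most $1-\kappa/2$ leaves. For $T\ge2T_0$, this gives

$$
\mathrm{TTS}^*\ge\frac{\kappa(T-T_0)^2}{4}\ge\frac{\kappa T^2}{16}.\tag{13}
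$$

Choose a polynomially bounded $T\ge2T_0$ with $T^\epsilon>16(2n+1)/\kappa$. The bounds (7) and (13) then differ by a factor greater than $T^{1-\epsilon}$. Since $L=O(\log(pNB))$, the reduction takes polynomial time. All numerators and denominators are polynomial in $p$, $N$ and $B$, which gives hardness in the strong sense for variable $p$. ∎

The exponent is sharp. Without offramps, every car that arrives before time $T$ is counted between $1$ and $T$ times, so every policy is within a factor $T$ of the optimum.

Theorem 4 also limits a-posteriori bounds of the kind developed in [5]. Unless P = NP, no lower bound computable in polynomial time is always within a factor $T^{1-\epsilon}$ of $\mathrm{TTS}^*$.

## 6 Conclusions

Unless P = NP, the non-monotonic ramp metering problem has no general efficient solution method and no efficiently computable tight bounds. One arbitrarily small drop is enough to cause this. For step drops, regular policies with few congestion episodes can nevertheless be matched by linear programming, without mainline control. For a dominant bottleneck without offramps or upper rate bounds, the optimal coordination is explicit: keep the virtual load at capacity, and serve cars in the order in which overflow would force them out.

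Three questions remain open. We do not know whether the second regularity condition can be removed from Theorem 2. We have not determined the complexity of minimizing TTS for a dominant bottleneck with offramps but without upper rate bounds. Finally, the positive results do not cover gradual or hysteretic drops, or cells longer than the free-flow distance per step.

## Appendix A: Proof of Corollary 1

*First claim.* We begin by showing that the total release of EO needs no lookahead. Suppose that two demand profiles agree up to slot $\tau$. Up to that slot, the releases of EO for either profile are feasible for the other. Applying Theorem 1 in both directions shows that $\Phi_n$ agrees up to $\tau$, and that $z$ agrees whenever either value exceeds $C_n$. In the other slots $z=\phi_n$. Hence $z$, and therefore $A$, agree up to $\tau$. The total release can thus be computed by setting all later demands to zero.

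In each slot, add the arrivals and release this same total, taking the metered part by lowering the longest queues to a common level. By Lemma 2, the flow $\phi_n$ is unchanged. It remains to bound the queues, for which we use the balancing argument of online switching [12, 13].

Let $q$ be the resulting queues and $q^*$ those of EO. For a set $P$ of $j$ metered ramps, put $G(P)=\sum_{k\in P}(q_k-q_k^*)$. We show by downward induction on $j$ that

$$
G(P)\le j(H_p-H_j)\bar q
$$

in every slot. For $j=p$, both sides vanish.

For $j<p$, consider the first slot in which the bound fails for $P$. Then $G(P)$ has increased, so some metered ramp $i\notin P$ has released cars. That ramp ends the slot with a longest queue, and hence $q_i\ge G(P)/j$. The bound for $P\cup\{i\}$ gives

$$
\frac{j+1}{j}\,G(P)-\bar q\le(j+1)(H_p-H_{j+1})\bar q.
$$

This rearranges to the bound for $P$, a contradiction. Taking $j=1$ gives $q_k\le q_k^*+(H_p-1)\bar q\le H_p\bar q$.

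*Second claim.* Let the controller have lookahead $h$. Unmetered ramps receive no demand. The mainline demand is $C_n$, except during *lulls*, when it lies strictly between $D_n$ and $C_n$. By Lemma 2, any congestion of the last cell is permanent. A controller that avoids it can release ramp cars only during lulls, and only up to the mainline deficit.

First send $\bar q$ cars to each metered ramp, and call all $p$ ramps active. While $j\ge2$ ramps are active, do the following.

1. Insert a lull with total deficit $(j-1)\bar q$, and then wait $h$ slots.
2. Deactivate an active ramp whose queue was shortest at the end of the lull.
3. Send $\bar q$ cars to each remaining active ramp.

Because of the wait, the releases during the lull do not depend on the choice in step 2.

If the controller never congests the last cell, this round raises the mean active queue by at least $\bar q-(j-1)\bar q/j=\bar q/j$. The last active queue then reaches $H_p\bar q>\gamma\bar q$, which is impossible.

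A policy that knows the demand uses each lull to empty the $j-1$ ramps that stay active. It needs storage $\bar q$ and never congests the last cell. By Theorem 1, neither does EO. ∎
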